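\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\renewcommand{\P}{\mathcal{P}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Mon}{\mathfrak{C}}
\newcommand{\Con}{\mathit{Con}}
\newcommand{\adom}{\mathit{adom}}
\newcommand{\init}{\mathit{init}}
\newcommand{\at}{\mathit{at}}
\newcommand{\acl}{\operatorname{acl}}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Alt}{\operatorname{Alt}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\ind}{\mathrel{\downarrow}}

\title{The Size of Finite Abstractions of Agent-Based Artifact Systems}
\author{Claude}
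\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belardinelli, Lomuscio and Patrizi showed that a bounded and \emph{uniform} artifact-centric multi-agent system can be checked against first-order temporal-epistemic specifications with $k$ variables on a finite abstraction with $k+O(1)$ data values. They asked whether uniformity is necessary, or whether a more general condition can replace it. We find the exact condition for abstractions of less than exponential size, among bounded systems that are \emph{connected} (temporal and epistemic steps lead back to the initial state) and \emph{pair-finite} (there are finitely many pairs of values up to symmetry).

We call a system $d$-uniform if each value depends on at most $d$ interchangeable hidden names, with finitely many values for each set of names. We prove that a bounded, connected, pair-finite system with infinitely many values falls into one of two cases. Either it is $d$-uniform for some least $d$, and its smallest abstractions have $\Theta(k^d)$ values; or all its abstractions have $2^{\Omega(k)}$ values. In the first case abstractions of the fixed system can be built in time polynomial in $k$. Every degree $d\geq1$ occurs, so does size $2^{\Theta(k)}$, and neither connectedness nor pair-finiteness can be dropped. The main tool is an analogue, for logical types in arbitrary finite structures, of Babai's Unaffected Stabilizers Lemma.
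\end{abstract}

\section{Introduction}

An artifact system describes a business process through the databases on which its participants act. The databases draw their entries from an infinite domain. The system therefore has infinitely many states even when it is \emph{bounded}, that is, when each state holds at most a fixed number of values. To apply a model checker one needs a finite system that satisfies the same specifications.

Belardinelli, Lomuscio and Patrizi~\cite{BLP} obtained such abstractions for artifact-centric multi-agent systems (AC-MAS) and the first-order temporal-epistemic logic FO-CTLK. Besides boundedness they assume \emph{uniformity}: apart from finitely many constants, all data values are interchangeable. Then $k+O(1)$ values suffice for the specifications with $k$ variables. Uniformity excludes every built-in relation on data, such as a line identifier that reveals its purchase order, or a token computed from two others. The closing section of~\cite{BLP} asks whether the condition is necessary for finite abstractions, and whether more general conditions exist.

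The size of an abstraction decides how useful it is. So we ask which systems have abstractions that grow slowly with $k$, and which rates of growth are possible. We put no constraint on how an abstraction is obtained: any finite system that satisfies the right specifications counts.

\subsection{Beyond Uniformity}

In a \emph{$d$-uniform} system each value depends on at most $d$ hidden names, finitely many values depend on any given set of names, and every permutation of the names lifts to a symmetry of the system. A uniform system is $1$-uniform, each non-constant value being its own name. Let $\alpha_\P(k)$ be the least number of values in a finite system that agrees with $\P$ on all specifications with $k$ variables. Our main result, Theorem~\ref{th:main}, is the following.

\begin{quote}
\emph{Let $\P$ be a bounded, connected, pair-finite AC-MAS with infinitely many values. If $\P$ is $d$-uniform for some $d$, then $\alpha_\P(k)=\Theta(k^d)$ for the least such $d$. Otherwise $\alpha_\P(k)\geq 2^{\varepsilon k}$ for some $\varepsilon>0$ and all large $k$.}
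\end{quote}

The second case includes systems for which no finite abstraction exists. Connectedness holds, for instance, if the system can always be reset, or if some agent is an outside observer. Pair-finiteness holds for all programs over an $\omega$-categorical data domain, such as pure identifiers, hierarchical identifiers, dense time, or bit strings with exclusive or.

For these systems, then, uniformity over hidden names is the only source of abstractions of less than exponential size. No method of abstraction has optimal cost $k^{5/2}$, $k^{\log k}$ or $2^{k/\log k}$. If subexponential abstractions merely exist for infinitely many $k$, then polynomial ones can be computed for every $k$, and they are subsystems of the original system.

The difficult part is the exponential lower bound. A small abstraction need not have any symmetry, and it reflects only what $k$ variables can express. We show that a finite structure with $n$ elements, viewed with $O(\log n)$ variables, still obeys a law known for permutation groups: if a sufficiently large set looks fully symmetric from each of two elements, it looks so from both together (Theorem~\ref{th:support}). From this law we reconstruct the names.

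\subsection{Related Work}

Finite abstractions of bounded data-aware systems are also constructed in~\cite{BCDDM}. Calvanese, De Giacomo, Montali and Patrizi~\cite{CDMP} extend the method of~\cite{BLP} to the first-order $\mu$-calculus, assuming genericity, which corresponds to uniformity. For bounded non-uniform systems, Belardinelli and Lomuscio~\cite{BL} prove that model checking is undecidable and give a partial procedure for universal specifications. The abstraction results in these works are sufficient conditions, whereas our main concern is necessity. The description of a data domain through its symmetries follows~\cite{BKL}.

Our upper bounds rest on ideas from model theory. The notion of $d$-uniformity is a way of presenting Lachlan's structures coordinatised by indiscernible sets~\cite{Lachlan}; see~\cite{BBM} for a recent account. The subsystems in Section~\ref{sec:upper} are a simple case of the envelopes of~\cite{CHL,CH}, and Section~\ref{sec:names} is a direct version of the coordinatisation carried out in that literature. Djordjevi\'c~\cite{Djordjevic} derives finite models of $k$-variable theories from stability and amalgamation, and Koponen~\cite{Koponen} characterises the $\omega$-categorical theories with the finite model property. We go in the other direction, from the \emph{size} of the finite models to structure, and to our knowledge the resulting gap is new in finite model theory too. The gap theorems in~\cite{Simon,Braunfeld} concern a different quantity, the number of orbits on finite subsets.

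Theorem~\ref{th:support} is closest to Babai's Unaffected Stabilizers Lemma~\cite{Babai}, which concerns a permutation group of degree $n$ with an alternating quotient of degree above $\max\{8,2+\log_2 n\}$. Babai's proof uses the classification of finite simple groups. Pyber~\cite{Pyber} avoids the classification with a threshold of $(\log n)^5$. Both arguments need a group acting on the structure, and we have none. The counting step in our proof parallels Babai's lemma on affected orbits. Supports are obtained from subgroups of small index, as in the study of symmetric circuits~\cite{DW}.

\subsection{Scheme of the Paper}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:upper} builds abstractions of $d$-uniform systems. Section~\ref{sec:models} turns abstractions into finite models of $k$-variable theories, and Section~\ref{sec:support} proves the support theorem. Section~\ref{sec:lower} combines these into the dichotomy. Section~\ref{sec:examples} applies it to concrete data domains and shows that its hypotheses are needed. Open questions are collected in Section~\ref{sec:concl}.

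\section{Artifact Systems and Their Abstractions}\label{sec:prelim}

We recall the semantics of~\cite{BLP}. Specifications do not mention actions or protocols, so we keep only the transition relation that these induce.

\subsection{Systems and Specifications}

Fix a finite set $\Con$ of constants and finitely many agents $0,1,\ldots$, where agent $0$ is the environment. Each agent has a finite relational schema. As in the programs of~\cite{BLP}, the schemas are pairwise disjoint. A \emph{global state} $s$ over a countable set $U\supseteq\Con$ gives each agent a finite instance of its schema, its \emph{local state}. The set of values that occur in $s$ is $\adom(s)$.

\begin{definition}[AC-MAS]
An \emph{AC-MAS} is a tuple $\P=\langle\S,U,s_0,\to\rangle$, where $\S$ is a set of global states over $U$, the relation $\to$ on $\S$ is serial, every state is reachable from $s_0\in\S$, and $\adom(s_0)\subseteq\Con$. It is \emph{$b$-bounded} if $|\adom(s)|\leq b$ for all $s\in\S$, and \emph{bounded} if this holds for some $b$.
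\end{definition}

The condition on $s_0$ can always be met by enlarging $\Con$. For $s,t\in\S$ and $i\geq1$ we write $s\sim_i t$ if agent $i$ has the same local state in both. The \emph{values} of $\P$ form the set $V=V(\P)=\Con\cup\bigcup_{s\in\S}\adom(s)$.

The formulas of FO-CTLK are given by
\[
\varphi ::= t=t' \mid R(\vec t\,)\mid\neg\varphi\mid\varphi\to\varphi\mid\forall x\varphi\mid AX\varphi\mid A\varphi U\varphi\mid E\varphi U\varphi\mid K_i\varphi\mid C\varphi,
\]
where terms are variables or constants and $i\geq1$. A formula is evaluated at a state under an assignment. Atoms refer to the current state, and quantifiers range over its active domain. The temporal operators are those of CTL, $K_i$ ranges over the $\sim_i$-related states, and $C$ over the transitive closure of $\bigcup_{i\geq1}\sim_i$. Modal operators leave the assignment unchanged. A system satisfies a sentence if its initial state does.

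\subsection{Abstractions and Symmetries}

\begin{definition}[$k$-Abstraction]
A \emph{$k$-abstraction} of $\P$ is a finite AC-MAS $\P'$, with the same schemas and constants, that satisfies the same FO-CTLK sentences with at most $k$ distinct variables. Variables may be quantified repeatedly. We write $\alpha_\P(k)$ for the least possible $|V(\P')|$, and put $\alpha_\P(k)=\infty$ if there is no such $\P'$.
\end{definition}

Being $b$-bounded is expressible with $b+1$ variables, and a $b$-bounded system with $v$ values has between $\Omega(v)$ and $O(v^b)$ states. Hence counting states would give the same division into polynomial and exponential size.

An \emph{automorphism} of $\P$ is a permutation of $V$ that fixes each constant and maps $\S$ onto $\S$ and $\to$ onto $\to$. It fixes $s_0$ and preserves each $\sim_i$, so it preserves satisfaction.

\begin{definition}[Connected and Pair-Finite Systems]
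An AC-MAS is \emph{connected} if from every state some sequence of $\to$-steps and $\sim_i$-steps leads to $s_0$. It is \emph{pair-finite} if its automorphism group has finitely many orbits on $V\times V$.
\end{definition}

Adding an agent with an empty schema makes any system connected and leaves its automorphisms unchanged.

\section{Abstractions for $d$-Uniform Systems}\label{sec:upper}

We now define the generalisation of uniformity and show that it yields polynomial abstractions. Connectedness plays no role in this section.

\subsection{$d$-Uniformity}

\begin{definition}[$d$-Uniformity]\label{def:duni}
An AC-MAS is \emph{$d$-uniform} if there are a countably infinite set $N$ of \emph{names} and a map $\nu$ from $V$ to the subsets of $N$ of size at most $d$, such that:
\begin{enumerate}
\item every fibre of $\nu$ is finite;
\item every permutation $\pi$ of $N$ has a \emph{lift}, that is, an automorphism $g$ with $\nu(g(u))=\pi(\nu(u))$ for all $u\in V$.
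\end{enumerate}
\end{definition}

In a uniform system every permutation of the non-constant values is an automorphism. If $V$ is infinite, such a system is $1$-uniform with $N=V\setminus\Con$ and $\nu(u)=\{u\}\setminus\Con$. Pair-finiteness and $d$-uniformity refer only to the automorphism group, so we apply both notions to relational structures too.

For a finite $F\subseteq N$ let $V_F=\{u\in V\mid\nu(u)\subseteq F\}$. By condition~2, sets of names of equal size have fibres of equal size. Hence $|V_F|=O(|F|^d)$. Constants are fixed by all lifts, so they have no names and belong to every $V_F$.

\begin{lemma}\label{lem:lift}
Let $X\subseteq V$ be finite. A permutation of $N$ that fixes every name of every value in $X$ has a lift that fixes $X$ pointwise.
\end{lemma}

\begin{proof}
Let $F=\bigcup_{u\in X}\nu(u)$. The pairs $(g,\pi)$ in which $\pi$ fixes $F$ pointwise and $g$ lifts $\pi$ form a group. This group projects onto $\Sym(N\setminus F)$ and permutes the finite set $V_F\supseteq X$. The pairs that fix $V_F$ pointwise form a subgroup of finite index. Its projection is all of $\Sym(N\setminus F)$, because an infinite symmetric group has no proper subgroup of finite index.
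\end{proof}

\subsection{Finite Abstractions}

Let $\P_F$ be the restriction of $\P$ to the states whose values lie in $V_F$.

\begin{theorem}\label{th:upper}
Let $\P$ be $b$-bounded and $d$-uniform. If $|F|\geq d(k+2b)$, then $\P_F$ is a $k$-abstraction of $\P$. In particular, $\alpha_\P(k)=O(k^d)$.
\end{theorem}

\begin{proof}
By a path we mean a finite or infinite sequence of states in which each step follows $\to$, its converse, or some $\sim_i$. Let $X\subseteq V_F$ have at most $k$ elements, and let $s^0,s^1,\ldots$ be a path of $\P$ that starts in $\P_F$. We claim that there are automorphisms $g_0=\mathrm{id},g_1,\ldots$, all fixing $X$ pointwise, such that $g_0(s^0),g_1(s^1),\ldots$ is a path of $\P_F$ with steps of the same kinds.

Suppose $g_j$ has been found. The values in $X\cup\adom(g_j(s^j))$ have at most $d(k+b)$ names, all in $F$. The values in $g_j(s^{j+1})$ have at most $db$ names. So some permutation of $N$ fixes the former names and sends the latter into $F$. By Lemma~\ref{lem:lift} it has a lift $h$ that fixes $X\cup\adom(g_j(s^j))$ pointwise. Taking $g_{j+1}=hg_j$ proves the claim.

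The claim shows that $\P_F$ is serial. Applied to a path leading backwards to $s_0$, it shows that all states of $\P_F$ are reachable within $\P_F$. So $\P_F$ is an AC-MAS.

Now consider formulas in the variables $x_1,\ldots,x_k$. We show by induction that $\P$ and $\P_F$ agree on them at each state of $\P_F$, under each assignment $\sigma$ into $V_F$. Atoms, connectives and quantifiers are immediate. Each modal operator quantifies over paths of a given kind. Every path of $\P_F$ is a path of $\P$. Conversely, apply the claim to a path of $\P$, with $X$ the range of $\sigma$. In $\P$, the states $s^j$ and $g_j(s^j)$ satisfy the same formulas under $\sigma$. By the induction hypothesis, a witness or counterexample path therefore exists in $\P$ exactly when one exists in $\P_F$.
\end{proof}

Although Definition~\ref{def:duni} makes no computability assumption, these abstractions can be computed.

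\begin{theorem}\label{th:effective}
For each fixed bounded, $d$-uniform $\P$, a $k$-abstraction with $O(k^d)$ values can be computed in time polynomial in $k$. The set of FO-CTLK sentences true in $\P$ is in PSPACE.
\end{theorem}

\begin{proof}
Take $N=\mathbb N$ and number the elements of each fibre. Represent $u\in V_F$ by its number and by the positions of its names in the increasing enumeration of $F$. Colour $F$ by the resulting representation of the states and transitions of $\P_F$. There are finitely many colours for each size of $F$. By Ramsey's theorem there is an infinite $N'\subseteq N$ in which the colour of a set of at most $2bd$ names depends only on its size.

A state or transition involves at most $2bd$ names. So one finite table of colours determines $\P_F$, up to renaming the non-constant values, for every finite $F\subseteq N'$. From this table we list $\P_F$ for $|F|=d(k+2b)$ in polynomial time.

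To evaluate a sentence on $\P_F$, recursively compute the set of states satisfying a subformula under a given assignment. At a quantifier, try the values one at a time. Each level of the recursion needs polynomial space.
\end{proof}

\section{From Abstractions to Finite Models}\label{sec:models}

For the lower bounds we pass to first-order logic. All structures have finite relational signatures.

\subsection{Logic with $k$ Variables}

Let $L^k$ be first-order logic with $k$ variables. We write $\A\equiv^k\M$ if the two structures satisfy the same sentences of $L^k$. Let $f_\M(k)$ be the least size of a finite $\A\equiv^k\M$, or $\infty$ if there is none. If $\M$ is infinite, then $f_\M(k)\geq k$.

The \emph{$k$-type} of a tuple of length at most $k$ is the set of $L^k$-formulas it satisfies. Equality of $k$-types is preserved when coordinates are permuted or deleted. In a finite structure each $k$-type is defined by a single $L^k$-formula. This gives the following standard \emph{extension property}. Let $\A$ be finite and $\A\equiv^k\M$, where possibly $\M=\A$. If a tuple in $\A$ and a tuple in $\M$ have the same $k$-type and length less than $k$, then any extension of either by one element is matched by an extension of the other with the same $k$-type. In particular, $\A$ realises every $k$-type that $\M$ does.

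We encode a $b$-bounded system $\P$ as a structure $\M_\P$ with universe $V$. A \emph{shape} is a global state $\theta$ with active domain $\{1,\ldots,j\}$ for some $j\leq b$. For a tuple $\vec u$ of $j$ distinct values, $\theta[\vec u]$ is the state obtained by renaming each $i$ to $u_i$. The relations of $\M_\P$ are
\[
S_\theta=\{\vec u\mid\theta[\vec u]\in\S\},\qquad
T_{\theta,\eta}=\{\vec u\vec v\mid\theta[\vec u]\to\eta[\vec v]\},\qquad
\{a\}\ \text{ for } a\in\Con .
\]
The structure $\M_\P$ has the same automorphisms as $\P$.

\begin{lemma}\label{lem:transfer}
If $\P$ is bounded and connected, there is a constant $c$ such that $f_{\M_\P}(k)\leq\alpha_\P(k+c)$ for all $k$.
\end{lemma}

\begin{proof}
Let $q$ be the largest arity in the schemas and put $c=b+q+1$. With $q$ auxiliary variables we can write a first-order formula $\at_\theta(\vec x)$ saying that the entries of $\vec x$ are distinct and the current state is $\theta[\vec x]$. Similarly, a sentence $\init$ says that the current state is $s_0$. Let $\P'$ be a $(k+c)$-abstraction, with $m$ states. It is $b$-bounded and has initial state $s_0$.

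Put $\Diamond\varphi=\varphi\vee EX\varphi\vee\bigvee_{i\geq1}\neg K_i\neg\varphi$. The sentence $AG(\Diamond^{m+1}\init\to\Diamond^m\init)$ holds in $\P'$, hence in $\P$. So no state of $\P$ is at distance exactly $m+1$ from reaching $s_0$. As $\P$ is connected, it satisfies $AG\Diamond^m\init$, and then so does $\P'$. Consequently, in both systems, $\mathsf G\varphi=\Diamond^mEF\varphi$ holds at a state if and only if $\varphi$ holds at some state, under the same assignment.

Translate first-order formulas as follows. Keep equalities and connectives, replace the predicate for a constant $a$ by $x=a$, and put
\begin{align*}
S_\theta(\vec x)^*&=\mathsf G\,\at_\theta(\vec x),\\
T_{\theta,\eta}(\vec x,\vec y)^*&=\mathsf G(\at_\theta(\vec x)\wedge EX\,\at_\eta(\vec y)),\\
(\exists x\psi)^*&=\mathsf G\,\exists x\psi^*\vee\textstyle\bigvee_{a\in\Con}\psi^*[a/x].
\end{align*}
By induction, $\psi^*$ holds at any state of $\P$ exactly when $\psi$ holds in $\M_\P$, and likewise for $\P'$. The translation adds $q$ variables. Hence $\M_{\P'}\equiv^k\M_\P$.
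\end{proof}

\subsection{Small Structures}

\begin{definition}[Small Structure]
A structure $\M$ is \emph{small} if $\liminf_{k\to\infty}(\log_2 f_\M(k))/k=0$.
\end{definition}

Smallness depends only on the theory of $\M$. It fails exactly when $f_\M(k)\geq2^{\varepsilon k}$ for some $\varepsilon>0$ and all large $k$.

\begin{lemma}\label{lem:interp}
A structure $\M'$ that is interpretable with parameters in a small structure $\M$ is small.
\end{lemma}

\begin{proof}
Let the elements of $\M'$ be represented by $r$-tuples. For a constant $c$, each sentence of $L^j$ about $\M'$ translates into a formula of $L^{rj+c}$ about the parameters. So does the statement that the defining formulas form an interpretation. Given a finite $\A\equiv^k\M$ with $k$ large, choose parameters of the same $k$-type in $\A$. The structure interpreted in $\A$ has at most $|\A|^r$ elements and agrees with $\M'$ on $L^j$, where $j=\lfloor(k-c)/r\rfloor$.
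\end{proof}

We use Shelah's theorem that an unstable theory has the strict order property or the independence property~\cite[Theorem II.4.7]{Shelah}. Both properties are spelled out in the next proof.

\begin{lemma}\label{lem:stable}
The theory of a small structure is stable.
\end{lemma}

\begin{proof}
Suppose a formula defines a strict partial order on tuples with arbitrarily long chains. By reusing variables, the existence of a chain of any given length is expressed with a fixed number of variables. So $f_\M(k)=\infty$ for all large $k$.

Suppose instead that there is a formula $\varphi(\vec x,\vec y)$ such that, for each $j$, some $\vec y_1,\ldots,\vec y_j$ admit all $2^j$ patterns of truth values $\varphi(\vec x,\vec y_i)$ as $\vec x$ varies. This is expressed with $O(j)$ variables, and it forces $|\A|^{|\vec x|}\geq2^j$ in a model $\A$. In either case $\M$ is not small.
\end{proof}

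Let $\Mon$ be a sufficiently saturated and homogeneous elementary extension of an infinite $\M$. We include its \emph{imaginary} elements, the classes of equivalence relations on tuples that are definable without parameters. The original elements are called \emph{real}. The algebraic closure $\acl(X)$ consists of the real and imaginary elements with a finite orbit under the automorphisms fixing $X$ pointwise. A set is \emph{closed} if it equals its algebraic closure.

\begin{definition}[Height]
The \emph{height} $h(\M)$ is the supremum of the lengths $d$ of chains $E_0\subsetneq\cdots\subsetneq E_d\subseteq\acl(u)$ of closed sets, where $u$ is a real element of $\Mon$.
\end{definition}

\begin{lemma}\label{lem:height}
If $h(\M)\geq d$, then $f_\M(k)=\Omega(k^d)$.
\end{lemma}

\begin{proof}
Take a chain as above and choose $e_i\in E_i\setminus E_{i-1}$. Since $\vec e$ is algebraic over $u$, some formula $\delta(x,\vec y)$ true of $(u,\vec e)$ has at most $t$ solutions $\vec y$ for every $x$, where $t$ is finite. Since $e_i$ has infinitely many conjugates over $e_1,\ldots,e_{i-1}$, the sentence
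\[
\exists^{\geq j}y_1\cdots\exists^{\geq j}y_d\,\exists x\,\delta(x,\vec y)
\]
holds for every $j$. When the imaginaries are written as tuples, it has $O(j)$ variables. The bound $t$, and the fact that the relations defining the imaginaries are equivalences, need a fixed number of variables. A model of all these sentences has at least $j^d/t$ elements.
\end{proof}

\section{Supports in Finite Structures}\label{sec:support}

This section concerns a single finite structure $\A$ with $n$ elements. Put $\ell=\lfloor\log_2n\rfloor+1$, so that $n<2^\ell$, and assume $k\geq30\ell$. We write $\vec u\equiv\vec v$ for equality of $k$-types. Every tuple below has length at most $k$.

A set $J$ of elements is regarded as a tuple through a fixed enumeration. For a permutation $\pi$ of $J$, the tuple $\pi J$ results from applying $\pi$ to each entry. The group of even permutations of $J$ is $\Alt(J)$.

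\begin{definition}[Pools and Supports]
A set $J$ is a \emph{pool over} a tuple $B$ if $(B,J)\equiv(B,\pi J)$ for all $\pi\in\Alt(J)$. In that case, a set $S\subseteq J$ \emph{supports} a tuple $\vec u$ if $J\setminus S$ is a pool over $(B,S,\vec u)$. If no $B$ is mentioned, it is empty.
\end{definition}

Let $J$ be a pool over $B$. The \emph{class} of $\vec u$ over $(B,J)$ is the set of all $\vec v$ with $(B,J,\vec u)\equiv(B,J,\vec v)$. By the extension property, $\Alt(J)$ acts on the classes: $\pi$ sends the class of $\vec u$ to the class
\[
\{\vec v\mid(B,J,\vec u)\equiv(B,\pi J,\vec v)\}.
\]
A set $S$ supports $\vec u$ exactly when $\Alt(J\setminus S)$ fixes the class of $\vec u$. In particular, a superset of a support is a support. Note that $\Alt(J)$ need not act on $\A$ itself.

We use one classical fact~\cite[Theorem 5.2A]{DM}. If $|J|\geq10$ and $1\leq r\leq|J|/4$, then a subgroup of $\Alt(J)$ of index less than $\binom{|J|}{r}$ contains $\Alt(J\setminus S)$ for some $S$ with $|S|<r$.

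\begin{lemma}\label{lem:least}
Let $J$ be a pool over $B$ with $|J|\geq10\ell$. Each tuple $\vec u$ of length at most $2$ has a support $\supp(\vec u)$ of size less than $2\ell$ that is contained in all its supports of size at most $4\ell$.
\end{lemma}

\begin{proof}
The stabiliser of the class of $\vec u$ has index at most $n^2<4^\ell\leq\binom{|J|}{2\ell}$. So a smallest support $S$ has size less than $2\ell$. Let $S'$ be a support of size at most $4\ell$. The sets $J\setminus S$ and $J\setminus S'$ share at least four points, so their alternating groups generate $\Alt(J\setminus(S\cap S'))$. Thus $S\cap S'$ is a support, and $S\subseteq S'$ by minimality.
\end{proof}

The set $\supp(\vec u)$ depends only on the class of $\vec u$, and $\supp(u,v)=\supp(v,u)$. Moving the class by $\pi$ moves its least support by $\pi$. We can now prove the central result of the section.

\begin{theorem}[Support Theorem]\label{th:support}
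Let $k\geq30\ell$ and let $I$ be a pool of size $20\ell$ in $\A$. For any two elements $u,v$, the set $\supp(u)\cup\supp(v)$ supports $(u,v)$.
\end{theorem}

\begin{proof}
For an integer $\gamma\geq0$, call $(B,J,u,v)$ a \emph{counterexample of cost $\gamma$} if:
\begin{itemize}
\item[(a)] $J$ is a pool over $(B,u)$ and over $(B,v)$, but not over $(B,u,v)$;
\item[(b)] $|J|\geq16\ell-\gamma$ and $|B|+|J|\leq20\ell+\gamma$;
\item[(c)] the classes $X$ of $u$ and $Y$ of $v$ over $(B,J)$ satisfy $|X||Y|\leq n^2\,2^{-\gamma/3}$.
\end{itemize}
If the theorem fails, then $B=\supp(u)\cup\supp(v)$ and $J=I\setminus B$ give a counterexample of cost $0$. By (c), every cost is less than $6\ell$. Choose a counterexample of maximal cost $\gamma$, with $|X|\leq|Y|$. Then $|J|\geq10\ell$ and $|B|+|J|+3\leq k$. From now on, supports are taken in $J$ over $B$. All elements of $X\cup Y$ have empty support.

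We will use the following operation. Let $z\in X\cup Y$, let $\vec x$ consist of one or two elements of $X\cup Y$, and let $\pi\in\Alt(J)$. Since $J$ is a pool over $(B,z)$, there is $\vec x\,'$ with
\[
(B,z,J,\vec x)\equiv(B,z,\pi J,\vec x\,').
\]
We call this \emph{moving $\vec x$ by $\pi$ around $z$}. Each entry stays in its class $X$ or $Y$, since $\pi$ fixes these classes. The least support of each pair taken from $z,\vec x$ is moved by $\pi$. Recall that $\Alt(J)$ is transitive on the subsets of any given size.

\medskip\noindent\emph{Step 1: there are $x\in X$ and $y,z\in X\cup Y$ such that $S=\supp(z,x)\cup\supp(z,y)$ is non-empty and does not contain $\supp(x,y)$.}

Choose $(u,v)\in X\times Y$ afresh so that $r=|\supp(u,v)|$ is maximal. By (a), $r\geq1$. Moving $u$ around $v$, we get $u'\in X$ such that $\supp(u',v)$ has size $r$ and is disjoint from $\supp(u,v)$. Moving $v$ around $u'$, we get $v'\in Y$ such that $\supp(u',v')$ has size $r$ and is disjoint from $\supp(u,u')$. Consider the inclusions
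\begin{align*}
\supp(u,v)&\subseteq\supp(u',u)\cup\supp(u',v),\\
\supp(u',v)&\subseteq\supp(u,u')\cup\supp(u,v),\\
\supp(u,u')&\subseteq\supp(v',u)\cup\supp(v',u').
\end{align*}
Suppose all three hold. By the first two, $\supp(u,u')$ contains the disjoint sets $\supp(u,v)$ and $\supp(u',v)$. By the third, $\supp(u,v')$ contains $\supp(u,u')$. So $|\supp(u,v')|\geq2r$, contrary to the choice of $r$. Hence one inclusion fails. Each right-hand side is non-empty, so the failing inclusion provides $x,y,z$.

\medskip\noindent\emph{Step 2: there is a counterexample of greater cost.}

Let $s=\max\{|\supp(z,x)|,|\supp(z,y)|\}\geq1$, and let $w\in\{x,y\}$ attain the maximum. Move $(x,y)$ around $z$ by all $\pi\in\Alt(J)$. The conclusion of Step~1 holds for every resulting pair. The set $\supp(z,w)$ takes $\binom{|J|}{s}\geq2^s$ different values. So the images of $w$ lie in at least $2^s$ different classes over $(B,z,J)$, all contained in the class of $w$ over $(B,J)$.

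Replace $(x,y)$ by an image for which the new class of $w$ is smallest, and let $S$ be the corresponding set from Step~1. Since $x\in X$ and $|X|\leq|Y|$, the classes $X'$ of $x$ and $Y'$ of $y$ over $(B,z,J)$ satisfy
\[
|X'||Y'|\leq2^{-s}|X||Y|.
\]
Put $B'=(B,z,S)$ and $J'=J\setminus S$. The classes over $(B',J')$ are those over $(B,z,J)$. As $S$ supports $(z,x)$ and $(z,y)$, the set $J'$ is a pool over $(B',x)$ and over $(B',y)$. It is not a pool over $(B',x,y)$. Otherwise $S$ would support $(x,y)$, and since $|S|<4\ell$, Lemma~\ref{lem:least} would give $\supp(x,y)\subseteq S$.

Finally, $|J'|\geq|J|-2s$ and $|B'|+|J'|=|B|+|J|+1$. Thus $(B',J',x,y)$ is a counterexample of cost $\gamma+3s$, a contradiction.
\end{proof}

A round of this argument may use up many elements of the pool, but a class then shrinks by a factor exponential in their number. This is why $O(\log n)$ variables suffice in total, and it is the source of the bound $2^{\Omega(k)}$.

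\section{Systems with Subexponential Abstractions}\label{sec:lower}

Let $\M$ be infinite and small. Its theory is stable by Lemma~\ref{lem:stable}. We work in $\Mon$ and write $X\ind_E Y$ if $X$ is forking-independent from $Y$ over $E$. We use the basic calculus of~\cite[Chapter 1]{Pillay}. Independence is symmetric, monotone and transitive, and has finite character. A type over a closed set has a unique non-forking extension to any larger set. If $E$ is closed and $X\ind_EY$, then $\acl(EX)\cap\acl(EY)=E$. An infinite sequence indiscernible over $E$ is an indiscernible set over $\acl(E)$.

\subsection{Triviality and One-Basedness}

We first draw two consequences of Theorem~\ref{th:support} that need no assumption on symmetries. A stable theory is \emph{totally trivial}~\cite{Goode} if $X\ind_EY$ and $X\ind_EZ$ imply $X\ind_EYZ$. It is \emph{one-based} if $X\ind_{X\cap Y}Y$ for all closed $X$ and $Y$.

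\begin{lemma}\label{lem:trivial}
The theory of an infinite small structure is totally trivial.
\end{lemma}

\begin{proof}
Otherwise, by finite character, there are a closed set $E$ and imaginaries $a_1,y,z$ such that $a_1$ is independent over $E$ from $y$ and from $z$, but not from $yz$. Let $p$ be the global non-forking extension of $\tp(a_1/E)$. It is non-algebraic, and some formula $\varphi(x,y,z)$ with parameters in $E$ is true of $a_1$ but does not belong to $p$.

Let $a_{i+1}$ realise $p$ over $Eyza_1\ldots a_i$. Then $a_1,a_2,\ldots$ is a Morley sequence of $p$ over $Ey$, and also over $Ez$. So it is an indiscernible set over each. However, $\varphi(a_i,y,z)$ holds only for $i=1$.

Let $\M'$ consist of the sorts of $a_1,y,z$ with the ternary relation $\varphi$. By Lemma~\ref{lem:interp} there are $k$ and a finite $\A\equiv^k\M'$ with $k\geq30\ell$. Realise the $k$-type of $(a_1,\ldots,a_{20\ell},y,z)$ in $\A$. We obtain a pool of size $20\ell$ and two elements with empty support. By Theorem~\ref{th:support}, their pair has empty support. But the pair singles out one element of the pool through $\varphi$, a contradiction.
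\end{proof}

A stable theory that is not one-based has a complete-type-definable \emph{pseudoplane}~\cite[Chapter 4, Proposition 1.7]{Pillay}. This means that, possibly after naming parameters, there is a complete type $r(x,y)=\tp(a,b)$ of imaginaries with the following properties: $a\notin\acl(b)$, $b\notin\acl(a)$, and any two distinct vertices of the bipartite graph defined by $r$ have finitely many common neighbours.

\begin{lemma}\label{lem:onebased}
The theory of an infinite small structure is one-based.
\end{lemma}

\begin{proof}
Suppose there is a pseudoplane $r=\tp(a,b)$. By compactness, some formula in $r$ defines a bipartite graph $\M'$ in which any two distinct vertices have at most $t$ common neighbours, for a finite $t$. By Lemma~\ref{lem:interp} there are arbitrarily large $k$ with a finite $\A\equiv^k\M'$ and $k\geq30\ell$. As $|\A|\geq k$, we may assume $\ell>t$. The bound on common neighbours holds in $\A$.

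Let $W\subseteq\A$ be the set of vertices with the $k$-type of $a$ or of $b$. Since $a\notin\acl(b)$, there is an infinite indiscernible set of realisations of $r(x,b)$. The same holds for $r(a,y)$. By the extension property, each vertex of $W$ has a pool of $20\ell$ neighbours in $W$.

Fix such a pool $I$. For $e\in I$ let $Z_e=\{x\in\A\mid e\in\supp(x)\}$. Then $e\in Z_e$, and each vertex lies in fewer than $2\ell$ of these sets. We claim that each $x\in Z_e$ has at most one neighbour outside $Z_e$.

Suppose $y\neq z$ are two such neighbours, and let $S=\supp(y)\cup\supp(z)$. Then $e\notin S$. By Theorem~\ref{th:support}, $I\setminus S$ is a pool over $(S,y,z)$. The group $\Alt(I\setminus S)$ sends the class of $x$ over $(y,z,I)$ to classes of common neighbours of $y$ and $z$, so its orbit has at most $t$ members. The group is simple and has order greater than $t!$, so it fixes the class. Hence $S$ supports $x$, and $\supp(x)\subseteq S$ by Lemma~\ref{lem:least}. This contradicts $e\in\supp(x)$ and proves the claim.

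For $j=0,\ldots,\ell$ we now construct a non-empty $W_j\subseteq W$ such that $|W_j|\leq n/2^j$ and each vertex of $W_j$ has at most $j$ neighbours in $W\setminus W_j$. Start with $W_0=W$. Given $W_j$, choose a vertex in it and a pool $I$ of $20\ell$ of its neighbours in $W$. At least $19\ell$ elements of $I$ lie in $W_j$, and
\[
\sum_{e\in I\cap W_j}|W_j\cap Z_e|\leq2\ell\,|W_j|.
\]
So some $e\in I\cap W_j$ satisfies $|W_j\cap Z_e|\leq|W_j|/2$. Put $W_{j+1}=W_j\cap Z_e$. This set contains $e$, and the claim gives the bound on neighbours. At the end we obtain $1\leq|W_\ell|\leq n/2^\ell<1$, which is impossible.
\end{proof}

\subsection{Recovering the Names}\label{sec:names}

In this subsection $\M$ is countably infinite, small and pair-finite. Its theory then has finitely many types of pairs of real elements.

A \emph{flat} is a closed subset of the algebraic closure of finitely many real elements. The flats form a lattice under intersection and $X\vee Y=\acl(XY)$. This lattice is distributive. Indeed, let $E=(X\cap Y)\vee(X\cap Z)$. One-basedness gives $X\ind_EY$ and $X\ind_EZ$. Total triviality gives $X\ind_EYZ$, and so $X\cap(Y\vee Z)=E$.

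\begin{lemma}\label{lem:flats}
The height $h(\M)$ is finite. Each flat contains finitely many flats, and there are finitely many types of real elements over it.
\end{lemma}

\begin{proof}
Let $u$ be real. For a closed $E\subseteq\acl(u)$, choose $u_E$ with the type of $u$ over $E$ and with $u_E\ind_Eu$. Then $\acl(u)\cap\acl(u_E)=E$. Suppose $E\subseteq E'$ and the pairs $(u,u_E)$ and $(u,u_{E'})$ have the same type. Then an automorphism fixing $u$ maps $E'$ onto $E$. It has finite orbits on $\acl(u)$, so $E=E'$. Hence the length of a chain is bounded by the number of types of pairs.

A distributive lattice of finite height is finite, so $\acl(u)$ contains finitely many flats. By distributivity, a flat in $\acl(u_1,\ldots,u_j)$ is a join of flats in the sets $\acl(u_i)$. So every flat contains finitely many flats.

For real elements, write $u\approx v$ if they have the same type over $\acl(u)\cap\acl(v)$. This relation is a union of types of pairs, so it is definable. Suppose there are infinitely many types over a flat $B$. Infinitely many of them give the same flat $E=\acl(u)\cap B$. By one-basedness each is the unique non-forking extension of its restriction to $E$, so the restrictions are distinct. Realise these types by elements $u_1,u_2,\ldots$ that are independent over $B$. For $i\neq j$ we have $\acl(u_i)\cap\acl(u_j)=E$, and hence $u_i\not\approx u_j$.

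By Ramsey's theorem and compactness, there is an infinite indiscernible set $v_0,v_1,\ldots$ with $v_1\not\approx v_2$. Now $v_0$ and $v_2$ have the same type over $\acl(v_1)$, so
\[
\acl(v_1)\cap\acl(v_2)=\acl(v_1)\cap\acl(v_0)\subseteq\acl(v_0).
\]
But $v_1$ and $v_2$ have the same type over $\acl(v_0)$. Thus $v_1\approx v_2$, a contradiction.
\end{proof}

\begin{theorem}\label{th:names}
A countably infinite, small, pair-finite structure $\M$ is $h(\M)$-uniform.
\end{theorem}

\begin{proof}
We consider only flats that lie in the algebraic closure of a finite subset of $\M$. There are countably many. By Lemma~\ref{lem:flats}, each contains finitely many real elements, and every type of a real element over one of them is isolated, hence realised in $\M$.

Call a flat $P$ \emph{prime} if it has a largest proper subflat $P^-$. These are the join-irreducible elements of the lattice. By distributivity, a prime contained in $X\vee Y$ is contained in $X$ or in $Y$. In particular, each prime lies in $\acl(u)$ for some $u\in\M$. By Birkhoff's representation of finite distributive lattices, each flat is the join of the primes it contains, and their number is its height in the lattice.

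Two primes $P,Q$ are \emph{siblings} if $P^-=Q^-$ and some elementary bijection $P\to Q$ fixes $P^-$ pointwise. This is an equivalence relation, and its classes are infinite. To see this, let $P\subseteq\acl(u)$ and let $B$ be the join of $P$ and finitely many siblings. Realise the non-forking extension of $\tp(u/P^-)$ to $B$ by $u'\in\M$. An elementary map over $P^-$ sending $u$ to $u'$ sends $P$ to a sibling $Q$ with $Q\cap B=P^-$.

Choose a labelling $\beta$ of the primes that maps each class of siblings bijectively onto $N=\mathbb N$. Define
\[
\nu(u)=\{\beta(P)\mid P\subseteq\acl(u)\text{ is prime}\}.
\]
Then $|\nu(u)|\leq h(\M)$. It remains to check the two conditions of Definition~\ref{def:duni}.

\medskip\noindent\emph{The fibres are finite.} For a fixed flat $E$, only finitely many sibling classes consist of primes with $P^-=E$. Indeed, such a prime lies in some $\acl(u)$. There are finitely many possibilities for $\tp(u/E)$, and this type determines the finite set of such classes represented in $\acl(u)$.

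Fix a finite $F\subseteq N$, and call a flat \emph{good} if all its primes have labels in $F$. A prime $P$ is determined by $P^-$, its sibling class and its label. So if there are finitely many good flats of height at most $j$, there are finitely many good primes of height at most $j+1$, and hence finitely many good flats of height at most $j+1$. By induction, there are finitely many good flats of height at most $h(\M)$. Together they contain every $u$ with $\nu(u)\subseteq F$.

\medskip\noindent\emph{Permutations lift.} Fix a permutation $\pi$ of $N$. A \emph{$\pi$-map} is an elementary bijection $g:B\to B'$ between flats such that $\beta(gP)=\pi\beta(P)$ for every prime $P\subseteq B$. The identity on $\acl(\emptyset)$ is a $\pi$-map. We show that any $\pi$-map extends to one defined on a given $u\in\M$.

If $u\notin B$, let $P$ be a minimal prime in $\acl(u)$ that is not contained in $B$. Then $P\cap B=P^-$. Realising the $g$-image of $\tp(u/P^-)$ in $\M$, we extend $g|_{P^-}$ to an elementary bijection $e:P\to Q$ onto a prime. After composing with a bijection between siblings, we may assume $\beta(Q)=\pi\beta(P)$.

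We have $Q\not\subseteq B'$. Otherwise $g^{-1}e$ would show that $g^{-1}Q$ is a sibling of $P$. Its label would be $\beta(P)$, so $P=g^{-1}Q\subseteq B$, which is false. Hence $Q\cap B'=Q^-=g(P^-)$.

By one-basedness, $P\ind_{P^-}B$ and $Q\ind_{Q^-}B'$. By uniqueness of non-forking extensions, $g\cup e$ is elementary. It extends to an elementary bijection $B\vee P\to B'\vee Q$. The only prime in $B\vee P$ that is not in $B$ is $P$, so this extension is a $\pi$-map. After at most $h(\M)$ such steps the domain contains $u$.

The same argument, applied to $g^{-1}$ and $\pi^{-1}$, enlarges the range. A back-and-forth construction now gives an automorphism of $\M$ that moves all labels by $\pi$. It is a lift of $\pi$.
\end{proof}

\subsection{The Dichotomy}

We now return to artifact systems and prove the main result.

\begin{theorem}\label{th:main}
Let $\P$ be a bounded, connected, pair-finite AC-MAS with infinitely many values. Exactly one of the following holds.
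\begin{enumerate}
\item $\P$ is $d$-uniform for some $d$, and $\alpha_\P(k)=\Theta(k^d)$ for the least such $d$.
\item $\P$ is not $d$-uniform for any $d$, and there is $\varepsilon>0$ such that $\alpha_\P(k)\geq2^{\varepsilon k}$ for all large $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose $\M_\P$ is not small. Lemma~\ref{lem:transfer} gives the exponential lower bound, and then Theorem~\ref{th:upper} shows that $\P$ is not $d$-uniform for any $d$.

Suppose $\M_\P$ is small, and let $d=h(\M_\P)$. By Theorem~\ref{th:names}, $\P$ is $d$-uniform. Theorem~\ref{th:upper} gives $\alpha_\P(k)=O(k^d)$. Lemmas~\ref{lem:height} and~\ref{lem:transfer} give $\alpha_\P(k)=\Omega(k^d)$. By Theorem~\ref{th:upper} again, $\P$ is not $d'$-uniform for any $d'<d$.
\end{proof}

In the first case Theorem~\ref{th:effective} applies, so abstractions of optimal size, up to a constant factor, are computable in polynomial time. Part of the argument survives without pair-finiteness. By Lemmas~\ref{lem:transfer}, \ref{lem:stable}, \ref{lem:trivial} and~\ref{lem:onebased}, a bounded connected system with infinitely many values satisfies the exponential lower bound unless the theory of $\M_\P$ is stable, totally trivial and one-based.

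\section{Scenarios with Structured Data}\label{sec:examples}

The designer of a language for artifact programs must decide which built-in predicates to offer. We model this choice by a \emph{data domain}, a countably infinite structure $\D$. A system is \emph{over $\D$} if $U$ is the universe of $\D$ and the automorphisms of $\D$ that fix each constant preserve $\S$ and $\to$. This is the case for programs whose preconditions and postconditions may mention the relations of $\D$.

One simple system over $\D$ exhibits its whole structure. Assume that the relations of $\D$ have positive arity and that one of them is unary and holds everywhere. The \emph{query system} $\P_\D$ has no constants and a single agent besides the environment, which holds the whole database. Its states are the empty database $s_0$ and the databases consisting of one fact $R(\vec u)$ true in $\D$. Transitions lead from $s_0$ to each fact and back. The system is connected, is bounded by the largest arity $b$, and has the same automorphisms as $\D$.

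\begin{lemma}\label{lem:query}
There is a constant $c$ with $f_\D(k)\leq\alpha_{\P_\D}(k+c)$ and $\alpha_{\P_\D}(k)\leq f_\D(k+c)$.
\end{lemma}

\begin{proof}
The relations of $\D$ have quantifier-free definitions in $\M_{\P_\D}$, so Lemma~\ref{lem:transfer} gives the first bound.

For the second, let $\A\equiv^{k+2b}\D$ be finite, and define $\P_\A$ in the same way as $\P_\D$. Relate a state and partial assignment of $\P_\D$ to one of $\P_\A$ if the states are both empty or use the same relation symbol, and the tuples listing the fact and the assigned values have the same $(k+2b)$-type. By the extension property, transitions and reassignments of variables can be matched in both directions. The epistemic relation is the identity. So related pairs satisfy the same formulas with $k$ variables.
\end{proof}

\begin{corollary}\label{cor:domains}
Let $\D$ be a pair-finite data domain. If $\D$ is $d$-uniform with $d$ least, then every bounded system $\P$ over $\D$, connected or not, has $\alpha_\P(k)=O(k^d)$, while $\alpha_{\P_\D}(k)$ and $f_\D(k)$ are $\Theta(k^d)$. If $\D$ is not $d$-uniform for any $d$, then $\alpha_{\P_\D}(k)$ and $f_\D(k)$ are $2^{\Omega(k)}$.
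\end{corollary}

\begin{proof}
Let $\P$ be over a $d$-uniform $\D$. Remove the finitely many names of the constants from $N$ and from each $\nu(u)$. The fibres remain finite. By Lemma~\ref{lem:lift}, each permutation of the remaining names has a lift fixing the constants, and this lift restricts to an automorphism of $\P$. So $\P$ is $d$-uniform and Theorem~\ref{th:upper} applies. The other claims follow from Theorem~\ref{th:main} and Lemma~\ref{lem:query}.
\end{proof}

We illustrate the corollary with three kinds of data that one might add to the order-to-cash process of~\cite{BLP}.

\medskip\noindent\textbf{Hierarchical identifiers.} Suppose that each order identifier belongs to a customer, and each line identifier to an order. More generally, let the values be the sequences of natural numbers of length $1$ to $d$, with a predicate that links each sequence to its extensions by one entry. Taking $\nu(u)$ to be the set of entries of $u$ shows that this domain is $d$-uniform. No prefix of a sequence is algebraic over the shorter prefixes, so the height is at least $d$. The query system thus needs $\Theta(k^d)$ values, and every degree $d\geq1$ occurs. In particular, every bounded process over customers, orders and lines has abstractions with $O(k^3)$ values, and this is optimal for the domain.

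\medskip\noindent\textbf{Payment tokens.} Let $\D$ be the countably infinite vector space over $\mathbb F_2$, with the relation $x+y=z$ for exclusive or. It is pair-finite. It is not totally trivial: for linearly independent $a$ and $y$, the vector $a$ is independent from $y$ and from $y+a$, but is determined by the two together. So $\D$ is not small. On the other hand, $\mathbb F_2^k\equiv^k\D$, because a linear isomorphism between the spans of fewer than $k$ vectors can be extended by a vector on either side. The query system therefore has finite abstractions, of optimal size $2^{\Theta(k)}$. The exponential bound in Theorem~\ref{th:main} is thus of the right order.

\medskip\noindent\textbf{Timestamps.} For $\D=(\mathbb Q,<)$, the first argument in the proof of Lemma~\ref{lem:stable} shows that $f_\D(k)=\infty$ for large $k$. The query system then has no finite $k$-abstraction for large $k$.

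\medskip
Two further examples show that the hypotheses of Theorem~\ref{th:main} are needed.

\medskip\noindent\textbf{Without connectedness.} In the query system for $(\mathbb Q,<)$, replace each transition back to $s_0$ by a self-loop. The automorphisms do not change, so the system is pair-finite and is not $d$-uniform for any $d$. Yet keeping one state of each isomorphism type gives a single finite system that satisfies the same sentences.

\medskip\noindent\textbf{Without pair-finiteness.} Let $\D$ be a forest with one tree for each $j\geq1$ and each non-empty $X\subseteq\{j^2,\ldots,j^2+j-1\}$. The root of this tree has one child for each $x\in X$, and that child has $x$ children, all leaves. If $j^2+j+2\leq k$, the $2^j-1$ roots associated with $j$ have different $k$-types. So $f_\D(k)\geq2^{\sqrt k-O(1)}$.

For an upper bound, prune the forest from the leaves upwards. Keep at most $k$ isomorphic subtrees below each node, and finally at most $k$ isomorphic trees. This preserves $L^k$, since in the pebble game an unpebbled copy is available whenever one is needed. The trees with $j^2\geq k$ collapse to at most $k$ isomorphism types. There are $O(2^{\sqrt k})$ other trees, and each pruned tree has $O(k^2)$ nodes. By Lemma~\ref{lem:query}, the bounded connected system $\P_\D$ has $\alpha_{\P_\D}(k)=2^{\Theta(\sqrt k)}$.

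\section{Conclusions and Future Work}\label{sec:concl}

For bounded, connected, pair-finite artifact systems, we have identified the condition that replaces uniformity. Abstractions of less than exponential size exist exactly when the system is $d$-uniform for some $d$. The least such $d$ is then the exact degree of their growth, and restricting the system to finitely many names is optimal up to a constant factor. The same dichotomy holds for the smallest finite models of the $k$-variable theories of a countably infinite pair-finite structure.

Several questions remain. We have not determined which systems in the exponential case have finite abstractions at all; the examples of tokens and timestamps show that both outcomes occur. Without connectedness the characterisation by $d$-uniformity fails, but a gap between polynomial and exponential size may persist. It would also be useful to know whether finitely many orbits on single values can replace pair-finiteness. Lastly, Theorem~\ref{th:effective} concerns a fixed system. A verification tool would need to compute the names and the degree $d$ from the text of a program.

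\end{document}
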